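\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{An Exponential Lower Bound for Safeguarded Iterative Shrinkage
with Goldstein or Armijo Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Exponential Lower Bound for Safeguarded Iterative Shrinkage}
\institute{}
\maketitle

\begin{abstract}
Iterative shrinkage methods with line search keep the shrinkage parameter
below a safeguard, but may take arbitrarily long steps along the resulting
direction. We ask what the best choice of these steps can achieve for basis
pursuit denoising. For every safeguard and line search constant we construct
problems in $n$ variables, with orthonormal measurement rows, on which
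\emph{every} run started at zero still has relative error at least $1/4$
after $2^{\lfloor n/3\rfloor-5}$ iterations if it obeys the semi-monotone
Goldstein condition of Shabani and Breu{\ss} or the Armijo condition.
Non-monotone Armijo rules are covered when started at the least-norm
solution. For the Armijo condition the order $2^{\Theta(n)}$ is sharp in the
limit of small regularization: for generic data with $m$ measurements and a
large enough safeguard, some run ends at an exact minimizer within
$(m+2)3^n$ iterations. In the same regime, $m+1$ iterations suffice if one
step may ignore the safeguard.
\end{abstract}

\section{Introduction}

The conditions of Armijo and Goldstein \cite{NW} accept a whole set of step
sizes, and the choice within this set can matter a great deal. Linear least
squares with $m$ equations is the classical example. By the Cayley--Hamilton
theorem, gradient descent terminates after at most $m$ iterations if its step
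sizes are the reciprocals of the nonzero eigenvalues of the Hessian. Taken in
increasing order, these steps satisfy the Armijo condition with constant
$1/2$. Ill-conditioning alone therefore does not make all admissible runs
slow.

We study the corresponding question for \emph{basis pursuit denoising},
\begin{equation}\label{e:bpdn}
\min_{x\in\R^n}\ F(x)=\tfrac12\|Ax-b\|^2+\mu\|x\|_1 ,
\end{equation}
where $A\in\R^{m\times n}$ has full row rank and $\mu>0$. Many solvers for
\eqref{e:bpdn} compute a direction by a shrinkage step with a parameter
$\tau_k\le\tau_{\max}$, and then a step size $\alpha_k$ along this direction,
see e.g.\ \cite{TY,WYZG}. We call $\tau_{\max}$ the \emph{safeguard}. Shabani
and Breu{\ss} \cite{SB} designed a semi-monotone Goldstein condition in order
to admit large $\alpha_k$ in this scheme. They study its global convergence
and its R-linear rate in the strongly convex case, and they leave the
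complexity of their method {\tt smISGA} open.

{\bf Contribution and relation to earlier work.}
We show that no implementation of this line search has polynomial worst-case
complexity, even if it knows the data and the solution in advance. The results
are as follows.
\begin{itemize}
\item For every safeguard and line search constant there are problems
\eqref{e:bpdn} on which all runs of {\tt smISGA} and all Armijo runs from
$x_0=0$ need more than $2^{\lfloor n/3\rfloor-5}$ iterations to bring the
relative error below $1/4$. The same holds for non-monotone Armijo rules of
any memory, started at the least-norm solution of $Ax=b$
(Theorem~\ref{t:lower}). No bound on $\alpha_k$ is assumed.
\item For generic $(A,b)$, a sufficiently large safeguard and all small $\mu$,
some Armijo run terminates within $(m+2)3^n$ iterations
(Theorem~\ref{t:upper}). In this regime the worst-case cost of the best run is
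$2^{\Theta(n)}$ (Corollary~\ref{c:sharp}).
\item For generic $(A,b)$ and small $\mu$, one step beyond the safeguard
reduces the count to $m+1$ (Theorem~\ref{t:free}). This also happens on
problems to which the lower bound applies.
\end{itemize}
The two upper bounds assert that suitable steps exist. They are not practical
step size rules.

To our knowledge, no lower bound that is superpolynomial in $n$ and holds for
all such step sizes was known for \eqref{e:bpdn}. Oracle lower bounds that are
polynomial in the inverse accuracy \cite{Nes} require the dimension to exceed
the number of iterations. The recent lower bounds for gradient descent with
long steps \cite{MC,YL,JH} concern schedules that are fixed before the
function is chosen. Here the problem comes first and the steps second.

The closest results are the exponentially long regularization paths of Mairal
and Yu \cite{MY} for \eqref{e:bpdn}, and of G\"artner, Jaggi and Maria
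\cite{GJM} for support vector machines. They bound the cost of following one
prescribed curve, whereas our runs may leave any curve and extrapolate across
the kinks of $F$. Lower bounds for all pivot rules of the active-set method
are proved in \cite{DM,BDHM}, for non-convex problems. Like these works, ours
goes back to the deformed cubes of Klee and Minty \cite{KM}, and our folding
inequalities are of the type used by Ben-Tal and Nemirovski \cite{BN}. The
upper bounds combine the Cayley--Hamilton argument with the finite termination
of proximal steps at weak sharp minima \cite{MM,Fe}.

\section{Review of Basic Techniques}

Let $r_k=b-Ax_k$ and $F_k=F(x_k)$, and let $\mathcal S(\cdot,t)$ denote soft
thresholding at level $t$. A \emph{run} is a sequence
\begin{equation}\label{e:run}
x_k^+=\mathcal S(x_k+\tau_kA^Tr_k,\mu\tau_k),\qquad d_k=x_k^+-x_k,\qquad
x_{k+1}=x_k+\alpha_kd_k
\end{equation}
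with $\tau_k,\alpha_k>0$. It ends when $d_k=0$, that is, at a minimizer. We
write $H_k=\alpha_k\tau_k$. The predicted change of $F$ \cite{TY} and the two
Goldstein quotients of \cite{SB} are
\[
\Delta_k=-r_k^TAd_k+\mu\big(\|x_k^+\|_1-\|x_k\|_1\big),\quad
\nu_k=\frac{F_{k+1}-F_k}{\alpha_k\Delta_k},\quad
\lambda_k=\frac{F_{k+1}-R_k}{\alpha_k\Delta_k},
\]
where $R_k$ is a reference value. For a constant $\theta\in(0,1)$ we consider
three acceptance conditions:
\begin{align}
\nu_k&\ge\theta, \label{e:armijo}\\
F_{k+1}&\le F_0+\theta\alpha_k\Delta_k, \label{e:nonmono}\\
\nu_k\,|1-\lambda_k|&\ge\theta\quad\text{for some }R_k\in[F_k,F_0].
\label{e:semi}
\end{align}
Condition \eqref{e:armijo} is Armijo's. Condition \eqref{e:nonmono} follows
from the non-monotone rules of \cite{GLL,ZH} and from the relaxed two-sided
Goldstein inequality in \cite{SB}. Condition \eqref{e:semi} is the
semi-monotone condition of {\tt smISGA}. It forces $\nu_k>0$, so $F_k$
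decreases, and hence every choice of memory and weights in \cite{SB} gives
$R_k\in[F_k,F_0]$. For $R_k=F_k$ it is the non-smooth form of the condition of
Neumaier and Kimiaei \cite{NK}.

We collect some elementary relations. By the optimality condition of the
shrinkage step there is $s_k\in\partial\|x_k^+\|_1$ with
\begin{equation}\label{e:dir}
d_k=\tau_k(A^Tr_k-\mu s_k),\qquad r_{k+1}=(I-H_kAA^T)r_k+\mu H_kAs_k .
\end{equation}
Since $\|x_k^+\|_1=s_k^Tx_k^+$, this gives
\begin{equation}\label{e:delta}
-\Delta_k=\frac{\|d_k\|^2}{\tau_k}+\mu\sum_j\big(|x_{k,j}|-s_{k,j}x_{k,j}\big),
\end{equation}
where all terms are non-negative and the sum is at most $2\|d_k\|_1$.
Linearizing the quadratic part of $F$ at $x_k$ and the norm at $x_k^+$ yields
$F(z)\ge F_k+\Delta_k-d_k^T(z-x_k^+)/\tau_k$ for all $z$. In particular,
\begin{equation}\label{e:gain}
F_k-F_{k+1}\le|\Delta_k|+\|x_{k+1}-x_k\|^2/H_k .
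\end{equation}
If $\alpha_k=1$, then $F_{k+1}-F_k=\Delta_k+\frac12\|Ad_k\|^2$, and therefore
\begin{equation}\label{e:unit}
1-\nu_k=\frac{\|Ad_k\|^2}{2|\Delta_k|}\le\frac{\tau_k\|Ad_k\|^2}{2\|d_k\|^2}.
\end{equation}
For a minimizer $x^*$ we have $A^T(b-Ax^*)=\mu s^*$ with
$s^*\in\partial\|x^*\|_1$, and
\begin{equation}\label{e:gap}
F(x)-F(x^*)=\tfrac12\|A(x-x^*)\|^2+\mu\sum_j\big(|x_j|-s_j^*x_j\big).
\end{equation}
Throughout, $P$ is the orthogonal projector onto $\ker A$, and $\hat x$ is the
solution of $Ax=b$ of least Euclidean norm. Thus $P\hat x=0$, and
$\hat x=A^Tb$ if the rows of $A$ are orthonormal.

\section{A Hard Sparse Recovery Problem}\label{s:instance}

We make the affine space $\{Ax=b\}$ almost parallel to the positive facet of
an $\ell_1$-ball. The relevant level set of $F$ is then close to a polytope,
which the iterates must cross in one slow coordinate $u_0$. A step that is
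long enough to move $u_0$ will turn out to stay close to an edge of this
polytope along which $u_0$ varies very little.

Fix $\theta\in(0,1)$, $\tau_{\max}\ge1$ and an integer $p\ge4$. Put $W=2^p$
and $M=4W$, and let $\gamma_i=2^{p-i}$ and $w_i=\gamma_i+1$ for
$i=0,\dots,p$. Choose
\begin{equation}\label{e:param}
0<\eps\le\theta W^{-7},\qquad 0<\mu\le\theta^2\tau_{\max}^{-2}W^{-9}.
\end{equation}
Let $n=3p+3$ and $m=2p+2$. For $u=(u_0,\dots,u_p)$ define $X(u)\in\R^n$ by
\begin{equation}\label{e:X}
\begin{aligned}
X_{0,1}&=M(w_0-u_0), & X_{0,2}&=M(w_0+u_0), & X_\circ&=1-\eps\gamma^Tu,\\
X_{i,1}&=w_i-u_i-u_{i-1},\quad & X_{i,2}&=w_i-u_i+u_{i-1},\quad &
X_{i,3}&=2(w_i+u_i),
\end{aligned}
\end{equation}
where $i=1,\dots,p$. All vectors in $\R^n$ are indexed in this way. Write
$X(u)=X(0)+Bu$. The measurement matrix is any $A\in\R^{m\times n}$ with
$\ker A=\range B$ and all singular values in $[1/2,1]$, and $b=AX(0)$. In
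particular, the rows of $A$ may be orthonormal.

We have $n\le W$, $\sum_i\gamma_i\le2W$ and $\sum_{i\ge1}w_i\le2W$. From
\eqref{e:X} one reads off
\begin{equation}\label{e:B}
B^T\one=-\eps\gamma,\quad B^TB=D+\eps^2\gamma\gamma^T,\quad
D=\mathrm{diag}(2M^2+2,8,\dots,8,6).
\end{equation}
Every $x\in\R^n$ decomposes uniquely as $x=X(u(x))+v$ with $v\perp\ker A$.
Here $\|v\|\le2\|Ax-b\|$, and \eqref{e:B} implies
\begin{equation}\label{e:slow}
\|P(x-x')\|\ge\sqrt2\,M\,|u_0(x)-u_0(x')| .
\end{equation}

\begin{lemma}\label{l:start}
All coordinates of $\hat x$ are positive, $|u_0(\hat x)|\le1/2$, and
$\Sigma:=\|\hat x\|_1\le10W^2$.
\end{lemma}
\begin{proof}
Let $\bar u=(0,-w_1/4,\dots,-w_{p-1}/4,-w_p/3)$. Up to a constant,
$\|X(u)\|^2$ equals $(u-\bar u)^TD(u-\bar u)+(1-\eps\gamma^Tu)^2$. Its
minimizer $\hat u=u(\hat x)$ thus satisfies
$6\|\hat u-\bar u\|^2\le(1-\eps\gamma^T\bar u)^2\le3/2$, so
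$\|\hat u-\bar u\|\le1/2$. For $i\ge1$ we have $w_{i-1}\le2w_i$ and hence
$X_{i,l}(\bar u)\ge\frac34w_i\ge\frac32$. Passing to $\hat u$ changes these
coordinates by at most $1$. Moreover $X_{0,l}(\hat u)>0$ and
$0<X_\circ(\hat u)<2$. Finally,
$\Sigma\le2Mw_0+4\sum_{i\ge1}w_i+2\le8W^2+16W+2\le10W^2$. \qed
\end{proof}

Note that $F(\hat x)=\mu\Sigma$. We shall work in the level set
\[
\LL=\{x:F(x)\le\mu(\Sigma+\zeta)\},\qquad\zeta=\theta W^{-2}.
\]

\begin{lemma}\label{l:level}
Let $x\in\LL$ and $u=u(x)$, and let $x^+$ be the shrinkage point of $x$ for
some $\tau\le\tau_{\max}$. Then the following properties hold.
\begin{itemize}
\item[P1.] $\|x-X(u)\|_1\le\zeta$ and $\|x^+-x\|_1\le\zeta$.
\item[P2.] $F(x)\ge\mu(\Sigma-2\zeta)$, $x_j\ge-2\zeta$ for all $j$, and
$|u_i|\le w_i+3\zeta$ for all $i$.
\item[P3.] $x^+_\circ>0$. If $i\ge1$ and $\min\{x^+_{i,1},x^+_{i,2}\}\le0$,
then $x^+_{i,3}>0$.
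\end{itemize}
\end{lemma}
\begin{proof}
\textit{P1.} We have $\|Ax-b\|\le\sqrt{2F(x)}\le5W\sqrt\mu$. Hence
$\|x-X(u)\|_1\le10W^{3/2}\sqrt\mu$, and \eqref{e:dir} gives
$\|x^+-x\|_1\le6\tau_{\max}W^{3/2}\sqrt\mu$. Both bounds are at most $\zeta$
by \eqref{e:param}.

\textit{P2.} Since $\|X(u)\|_1\le\Sigma+2\zeta$, the coordinates $X_{0,2}$ and
$X_{i,3}$ show that $|u_i|\le6W^2$. Thus
$\eps|\gamma^Tu|\le12\eps W^3\le\zeta/2$. The same holds for $\hat x\in\LL$,
so \eqref{e:B}, Lemma~\ref{l:start} and \textit{P1} give
\[
\Sigma-2\zeta\le\one^Tx\le\|x\|_1\le\Sigma+\zeta .
\]
This proves the first two claims. It follows that $X(u)\ge-3\zeta$
coordinatewise, and the third claim is obtained from $X_{0,1}$, $X_{0,2}$,
$X_{i,1}+X_{i,2}$ and $X_{i,3}$.

\textit{P3.} We have $X_\circ\ge1-\zeta$. For $l=1,2$,
\[
X_{i,l}+\tfrac12X_{i,3}\ge2w_i-|u_{i-1}|\ge2w_i-w_{i-1}-3\zeta=1-3\zeta .
\]
Now use $\|x^+-X(u)\|_1\le2\zeta$. \qed
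\end{proof}

\section{Complexity Analysis}

The first two subsections concern the problem of Section~\ref{s:instance}. The
last two treat general data.

\subsection{Bounded Progress in One Step}

The next lemma describes the subgradients that are almost orthogonal to the
columns of $B$ belonging to $u_1,\dots,u_p$.

\begin{lemma}\label{l:force}
Let $x$ and $x^+$ be as in Lemma~\ref{l:level}, let $s\in\partial\|x^+\|_1$,
and let $h>0$. Put
\[
\pi=\frac h\eps(\one-s),\quad e=-\frac h\eps B^Ts,\quad
E=\sum_{i=1}^p|e_i|,\quad\sigma_i=\pi_{i,1}+\pi_{i,2}.
\]
Then
\begin{align}
&h-E\le\sigma_i\le h(W-1)+E\qquad(i=1,\dots,p),\label{e:sigma}\\
&e_0=hW-M\pi_{0,1}+M\pi_{0,2}-\pi_{1,1}+\pi_{1,2}.\label{e:e0}
\end{align}
\end{lemma}
\begin{proof}
We have $\pi\ge0$, and $\pi_j=0$ whenever $x_j^+>0$. In particular,
$\pi_\circ=0$. By \eqref{e:B}, $e=h\gamma+B^T\pi$. The components of this
identity are \eqref{e:e0} and
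\begin{equation}\label{e:balance}
\sigma_i=h\gamma_i-e_i+2\pi_{i,3}-\pi_{i+1,1}+\pi_{i+1,2}\qquad(i=1,\dots,p),
\end{equation}
where terms with index $p+1$ are zero. If $\sigma_i>0$, then $\pi_{i,3}=0$ by
\textit{P3}. So $\sigma_i\le h\gamma_i+|e_i|+\sigma_{i+1}$ in every case, and
backward induction gives
\[
\sigma_i\le h(\gamma_{i-1}-1)+\sum_{l\ge i}|e_l|\qquad(i=1,\dots,p+1).
\]
This implies the upper bound. Inserting it into the consequence
$\sigma_i\ge h\gamma_i-|e_i|-\sigma_{i+1}$ of \eqref{e:balance} gives the
lower bound. \qed
\end{proof}

\begin{remark}\label{r:solution}
A minimizer $x^*$ lies in $\LL$ and is its own shrinkage point, and
$B^Ts^*=0$. Lemma~\ref{l:force} with $h=\eps$ gives
$M\pi_{0,1}\ge hW-\sigma_1\ge\eps$. Hence $1-s^*_{0,1}\ge\eps/M$ and
$x^*_{0,1}\le0$. By \textit{P1}, $u_0(x^*)\ge W$.
\end{remark}

Thus $u_0$ has to travel from about $0$ to at least $W$. We show that a step
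which changes $u_0$ by more than a constant predicts a decrease much larger
than the variation of $F$ on $\LL$.

\begin{lemma}\label{l:step}
Let $x_k,x_{k+1}\in\LL$, $\tau_k\le\tau_{\max}$ and $|u_0(x_k)|\le W$. If
$|u_0(x_{k+1})-u_0(x_k)|>6$, then
\begin{equation}\label{e:long}
H_k>\frac1{\mu\eps}\qquad\text{and}\qquad\alpha_k|\Delta_k|>\frac\mu p .
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta=u(x_{k+1})-u(x_k)$. We apply Lemma~\ref{l:force} to $x_k$ and
$s_k$ with $h=H_k\mu\eps$. Since $AB=0$, \eqref{e:dir} shows that
$e=B^T(x_{k+1}-x_k)=B^TB\delta$. By \textit{P2}, $|\delta_i|\le3w_i$, and so
$\eps^2\gamma_i|\gamma^T\delta|\le1$. Hence \eqref{e:B} gives
$|e_i|\le25w_i$ for $i\ge1$, so that $E\le50W$. It also gives
$|e_0|\ge12M^2=192W^2$.

Since $|u_0(x_k)|\le W$, both $X_{0,1}$ and $X_{0,2}$ are at least $M$ at
$u(x_k)$. Thus $\pi_{0,1}=\pi_{0,2}=0$ by \textit{P1}. Now \eqref{e:sigma} and
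\eqref{e:e0} yield $192W^2\le2hW+50W$, and therefore $h>50W\ge E$. This proves
the first claim, and \eqref{e:sigma} becomes $0<\sigma_i\le hW$.

Consequently, for every $i\ge1$ there is an index $j\in\{(i,1),(i,2)\}$ with
$0<1-s_{k,j}\le\eps W\le1$. As $0\le s_{k,j}<1$, we have $x^+_{k,j}=0$. Hence
$d_{k,j}=-x_{k,j}$, and $|x_{k,j}|\le\zeta$ by \textit{P1}. Suppose that
$\alpha_k|\Delta_k|\le\mu/p$.
\begin{itemize}
\item If $x_{k,j}\ge0$, then
$\alpha_k|d_{k,j}|=x_{k,j}-x_{k+1,j}\le3\zeta\le1/p$ by \textit{P2}.
\item If $x_{k,j}<0$, then \eqref{e:delta} and $s_{k,j}\ge0$ give
$\mu|x_{k,j}|\le|\Delta_k|$, so again $\alpha_k|d_{k,j}|\le1/p$.
\end{itemize}
By \textit{P1}, the coordinate $X_j$ changes by at most $1/p+2\zeta$ from
$u(x_k)$ to $u(x_{k+1})$. This change is $-\delta_i\mp\delta_{i-1}$, so
$|\delta_{i-1}|\le|\delta_i|+1/p+2\zeta$. Summing over $i$ and using $w_p=2$
in \textit{P2}, we get $|\delta_0|\le4+6\zeta+1+2p\zeta<6$, a contradiction.
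\qed
\end{proof}

The second case is where the form of $\Delta_k$ matters. A slightly negative
coordinate that is shrunk to zero can be extrapolated to a large positive
value, and staying in $\LL$ does not exclude this. The predicted decrease,
however, is extrapolated by the same factor.

\subsection{Exponential Lower Bound}

\begin{theorem}\label{t:lower}
Consider the problem of Section~\ref{s:instance} and any run with
$\tau_k\le\tau_{\max}$ in one of the following settings:
\begin{itemize}
\item[i.] $x_0=\hat x$, and all steps satisfy \eqref{e:nonmono};
\item[ii.] $x_0=0$, and all steps satisfy \eqref{e:armijo};
\item[iii.] $x_0=0$, all steps satisfy \eqref{e:semi}, and
$\eps\le\theta\mu W^{-14}$.
\end{itemize}
Then for every minimizer $x^*$ and all $k\le W/16=2^{n/3-5}$,
\[
\|x_k-x^*\|\ge\tfrac14\|x^*\|\qquad\text{and}\qquad F_k-F(x^*)\ge\mu\eps .
\]
\end{theorem}
\begin{proof}
\textit{Starting phase.} In setting i, put $k_0=0$. All iterates then lie in
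$\LL$. In the other settings $F_k$ decreases, and we let $k_0\le\infty$ be the
first index with $\|r_k\|\le6\mu\sqrt n$. For $k<k_0$, \eqref{e:dir} shows
that $z=d_k/\tau_k$ satisfies $\|z\|>2\mu\sqrt n\ge2\|Pz\|$. Hence
$\|Az\|^2\ge\frac3{16}\|z\|^2$ and
\[
0\ge F_{k+1}-F_k\ge\tfrac12H_k^2\|Az\|^2-H_k\|z\|\big(\|A^Tr_k\|+\mu\sqrt n\big)
\ge\big(\tfrac3{32}H_k-2\big)H_k\|z\|^2 .
\]
So $H_k\le22$, and $\|P(x_{k+1}-x_k)\|\le22\mu\sqrt n$. For
$k\le\min\{k_0,W/16\}$ we obtain $\|P(x_k-\hat x)\|\le2W\mu\sqrt n$. By
\eqref{e:slow} and Lemma~\ref{l:start}, $|u_0(x_k)|\le1$ for these $k$, which
is also true in setting i. If $k_0\le W/16$, then
$\|x_{k_0}-\hat x\|\le(2W+12)\mu\sqrt n$, and thus
\[
F_{k_0}\le\mu\Sigma+(2W+30)n\mu^2\le\mu(\Sigma+\zeta).
\]
In that case $x_k\in\LL$ for all $k\ge k_0$.

\textit{Main phase.} Let $k_0\le k<W/16$ and $|u_0(x_k)|\le W$. We claim that
\eqref{e:long} fails. By \textit{P2}, $F$ varies by at most $3\mu\zeta$ on
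$\LL$. In settings i and ii this gives
$\alpha_k|\Delta_k|\le3\mu\zeta/\theta\le\mu/p$. In setting iii, suppose that
\eqref{e:long} holds. Since $\|x_{k+1}-x_k\|\le2(\Sigma+\zeta)\le21W^2$,
inequality \eqref{e:gain} gives
\[
\nu_k\le\frac{\tau_k}{H_k}+\frac{441W^4}{H_k\alpha_k|\Delta_k|}
\le\eps\,(\tau_{\max}\mu+441pW^4)\le\eps W^7 .
\]
Also $F_0=\frac12\|b\|^2\le\frac12\Sigma^2\le50W^4$, so
$0<\lambda_k\le50pW^4/\mu\le W^6/\mu$. Hence
$\nu_k|1-\lambda_k|\le\eps W^{13}/\mu<\theta$, contrary to \eqref{e:semi}.
This proves the claim. Lemma~\ref{l:step} and induction now yield
\[
|u_0(x_k)|\le1+6k\le W/2\qquad\text{for all }k\le W/16 .
\]

\textit{Error estimates.} By \eqref{e:slow} and Remark~\ref{r:solution},
$\|x_k-x^*\|\ge2\sqrt2\,W^2$, while $\|x^*\|\le\|x^*\|_1\le\Sigma\le10W^2$.
This is the first estimate. If $x_k\notin\LL$, then
$F_k-F(x^*)\ge\mu\zeta\ge\mu\eps$. If $x_k\in\LL$, its coordinate $(0,1)$ is
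at least $M$ by \textit{P1}, and the second estimate follows from
\eqref{e:gap} and Remark~\ref{r:solution}. \qed
\end{proof}

\begin{remark}\label{r:size}
Take for $\mu$ and $\eps$ the largest powers of two allowed in setting iii.
Exact Gram--Schmidt orthogonalization of a basis of $\ker B^T$, followed by
scaling with powers of two, gives admissible rational data of length
polynomial in $n$ and $\log(\tau_{\max}/\theta)$. Moreover,
$\log(1/(\mu\eps))=O(n+\log(\tau_{\max}/\theta))$. So the runs in
Theorem~\ref{t:lower} admit no iteration bound that is polynomial in the input
length and the logarithm of the accuracy. Appending zero columns to $A$
changes neither runs nor minimizers. This gives the bound
$2^{\lfloor n/3\rfloor-5}$ for every $n\ge15$.
\end{remark}

\subsection{Exponential Upper Bound}

From now on $(A,b)$ is arbitrary, subject to the generic assumption
\begin{equation}\label{e:generic}
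\omega_1>\dots>\omega_m>0,\qquad q_i^Tb\ne0\quad(i=1,\dots,m),
\end{equation}
where $\omega_i$ and $q_i$ are the eigenvalues and unit eigenvectors of
$AA^T$. Put $c_0=2\sqrt n\,\|A\|/\omega_m$.

\begin{remark}
We use two classical results. By the Poincar\'e--Miranda theorem \cite{Mi}, a
continuous map from a box in $\R^m$ to $\R^m$ has a zero if, for every $i$,
its $i$th component is positive on one and negative on the other of the two
facets orthogonal to the $i$th axis. By Hoffman's bound \cite{Ho}, the
distance of a point to a non-empty polyhedron $\{x:Gx\le a\}$ is at most its
largest constraint violation times a constant that depends only on $G$.
\end{remark}

The first lemma says that $m$ preparatory steps can steer the residual which
is left after one or two prescribed steps.

\begin{lemma}\label{l:steer}
There is $\rho>0$, depending only on $AA^T$, $b/\|b\|$ and $n$, with the
following property. Let $r_0$ be a positive multiple of $b$ with
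$\|r_0\|\ge\rho\mu$, and let $\ell\in\{1,2\}$. For $m\le k<m+\ell$ prescribe
$(\tau_k,\alpha_k)$ with $H_k\ge2/\omega_m$, and let $\bar r\in\R^m$ satisfy
$\|\bar r\|\le\mu\sqrt n\,\|A\|H_{m+\ell-1}$. Then there are
$\tau_0,\dots,\tau_{m-1}\in[1/(2\omega_1),2/\omega_m]$ such that, with
$\alpha_0=\dots=\alpha_{m-1}=1$, we have $r_{m+\ell}=\bar r$ and
\begin{align}
&\tfrac13\le\nu_k\le1-\omega_m/(3\omega_1)\qquad(k<m),\label{e:nu}\\
&\|r_k\|\le3c_0\mu\quad(m\le k<m+\ell),\qquad
\|P(x_m-x_0)\|\le2m\sqrt n\,\mu/\omega_m .\label{e:close}
\end{align}
\end{lemma}
\begin{proof}
Let $(\tau_0,\dots,\tau_{m-1})$ range over the box
$|\tau_{i-1}\omega_i-1|\le\xi$, $i=1,\dots,m$. Here $\xi\le1/2$ is so small
that $\tau_j\omega_i\ne1$ on the box whenever $j\ne i-1$. By \eqref{e:dir},
the second bound in \eqref{e:close} holds, and
\begin{equation}\label{e:poly}
r_k=\prod_{j<k}(I-\tau_jAA^T)\,r_0+O(\mu)\qquad(k\le m).
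\end{equation}
All constants and rates of convergence in this proof depend only on $AA^T$,
$b/\|b\|$ and $n$.

Let $k<m$. As $\xi$ and $\mu/\|r_0\|$ tend to zero, $d_k/\|r_0\|$ converges
uniformly to a nonzero combination $z$ of $A^Tq_{k+1},\dots,A^Tq_m$. By
\eqref{e:delta} and \eqref{e:unit}, $1-\nu_k$ converges to
$\|Az\|^2/(2\omega_{k+1}\|z\|^2)$, which lies in
$[\omega_m/(2\omega_1),1/2]$. We can therefore fix $\xi$ such that
\eqref{e:nu} holds on the whole box for all large $\rho$.

For the prescribed steps, $Q_k=(I-H_kAA^T)^{-1}$ has norm at most
$2/(H_k\omega_m)\le1$. Hence \eqref{e:dir} gives
$\|Q_kr_{k+1}-r_k\|\le c_0\mu$, and also $\|Q_{m+\ell-1}\bar r\|\le c_0\mu$.
The vector
\[
\Psi=Q_m\cdots Q_{m+\ell-1}(r_{m+\ell}-\bar r)
\]
is a continuous function on the box, and $\|\Psi-r_m\|\le3c_0\mu$. On the
facets $\tau_{i-1}\omega_i=1\pm\xi$, formula \eqref{e:poly} gives
\[
q_i^T\Psi=\mp\,\xi\,q_i^Tr_0\prod_{j<m,\ j\ne i-1}(1-\tau_j\omega_i)+O(\mu).
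\]
The product has constant sign and is bounded away from zero. For large $\rho$
the first term dominates, and the Poincar\'e--Miranda theorem yields a zero of
$\Psi$. At this zero $r_{m+\ell}=\bar r$ and $\|r_m\|\le3c_0\mu$, and
$\|r_{m+1}\|\le2c_0\mu$ if $\ell=2$. \qed
\end{proof}

The second lemma is a form of the finite termination property in
\cite{MM,Fe}. For $g\in\ker A$ let $\phi_g(x)=\|x\|_1-g^Tx$, and let
$Z_g(\beta)$ be the set of minimizers of $\phi_g$ on $\{Ax=\beta\}$.

\begin{lemma}\label{l:land}
If $Z_g(b)\ne\emptyset$, then all sets $Z_g(\beta)$ are non-empty, and there
is $C>0$, depending only on $A$ and $g$, such that the following hold.
\begin{itemize}
\item[a.] $\dist(z,Z_g(\beta'))\le C\|\beta-\beta'\|$ for all
$z\in Z_g(\beta)$.
\item[b.] If $z=x_k-\mu\tau_kg$ satisfies
$C\dist(z,Z_g(Ax_k^+))\le\mu\tau_k$, then $x_k^+$ is the projection of $z$
onto $Z_g(Ax_k^+)$.
\end{itemize}
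\end{lemma}
\begin{proof}
The function $\phi_g$ is polyhedral and Lipschitz, and $A$ is surjective. So
the minimum $V(\beta)$ of $\phi_g$ on $\{Ax=\beta\}$ is attained for all
$\beta$ and is Lipschitz in $\beta$. The set $Z_g(\beta)$ is described by
$Ax=\beta$ and $(s-g)^Tx\le V(\beta)$ for all $s\in\{\pm1\}^n$. Hoffman's
bound gives part a, and also
$\dist(y,Z_g(\beta))\le C(\phi_g(y)-V(\beta))$ whenever $Ay=\beta$.

Let $\beta=Ax_k^+$. By the definition of the shrinkage step, $x_k^+$ is the
unique minimizer of $\mu\tau_k\phi_g(y)+\frac12\|y-z\|^2$ on $\{Ay=\beta\}$.
For $y$ in this space, let $\bar y$ and $\bar z$ be the projections of $y$ and
$z$ onto $Z_g(\beta)$. Then
\begin{align*}
\tfrac12\|y-z\|^2-\tfrac12\|\bar z-z\|^2
&\ge(\bar z-z)^T(y-\bar z)\ge(\bar z-z)^T(y-\bar y)\\
&\ge-\mu\tau_k\big(\phi_g(y)-\phi_g(\bar z)\big).
\end{align*}
Hence $\bar z$ is that minimizer. \qed
\end{proof}

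\begin{theorem}\label{t:upper}
Under \eqref{e:generic} there are $\bar\tau,\mu_0>0$, depending on $A$ and
$b$, such that the following holds for every $\mu\le\mu_0$. Some run with
$x_0=0$, $\tau_k\in[1/(2\omega_1),\bar\tau]$ and $\nu_k\ge1/3$ reaches a
minimizer of \eqref{e:bpdn} in at most $(m+2)3^n$ iterations.
\end{theorem}
\begin{proof}
\textit{The path.} We first describe the steepest descent path of
$\|\cdot\|_1$ in $\{Ax=b\}$. Put $y_0=\hat x$, and let $g_i$ be the element of
least norm in $P\,\partial\|y_i\|_1$. Then $y_i\in Z_{g_i}(b)$, and the
derivative of $\|\cdot\|_1$ at $y_i$ in the direction $-g_i$ is $-\|g_i\|^2$.
If $g_i\ne0$, there is thus a maximal $t_i\in(0,\infty)$ with
\begin{equation}\label{e:path}
\|y_i-tg_i\|_1=\|y_i\|_1-t\|g_i\|^2\qquad(0\le t\le t_i),
\end{equation}
and we put $y_{i+1}=y_i-t_ig_i$. By \eqref{e:path}, the segment
$[y_i,y_{i+1}]$ lies in $Z_{g_i}(b)$, so $g_i\in P\,\partial\|y_{i+1}\|_1$.
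Maximality of $t_i$ gives $g_{i+1}\ne g_i$, and hence $\|g_{i+1}\|<\|g_i\|$.
Since $g_i$ depends only on the sign pattern of $y_i$, we have $g_J=0$ for
some $J<3^n$.

\textit{The rounds.} The run consists of rounds $i=0,\dots,J$, each of which
is one application of Lemma~\ref{l:steer}. We restart the iteration index in
each round and maintain the following invariant as $\mu\to0$. At the start of
round $i$, the residual $r_0$ is a positive multiple of $b$,
$\|r_0\|\ge\rho\mu$, and $P(x_0-y_i)=O(\mu)$. This is true for $i=0$. By
\eqref{e:close} it implies
\[
\|x_m-y_i\|\le K\mu,\qquad\|r_k\|\le K\mu\quad(m\le k<m+\ell),
\]
with a constant $K\ge3c_0$ that depends neither on $\mu$ nor on the prescribed
steps. Write $g=g_i$ and $Z=Z_g$, take $C$ from Lemma~\ref{l:land}, and put
$K'=(1+C)K$. Let $\tau\ge\max\{CK',2/\omega_m\}$ be independent of $\mu$.

\textit{Round $i<J$.} We prescribe $(\tau_m,\alpha_m)=(\tau,1)$,
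$(\tau_{m+1},\alpha_{m+1})=(\tau,t_i/(\mu\tau))$ and $\bar r=\rho\mu b/\|b\|$.
For small $\mu$ this is admissible in Lemma~\ref{l:steer}, and
$y_i-\mu\tau g\in Z(b)$. Lemma~\ref{l:land}a gives
$\dist(x_m-\mu\tau g,Z(Ax_{m+1}))\le K'\mu$. By Lemma~\ref{l:land}b,
\[
x_{m+1}\in Z(Ax_{m+1}),\qquad\|d_m+\mu\tau g\|\le K'\mu .
\]
As $\|Ad_m\|\le2K\mu$, \eqref{e:unit} shows that
$1-\nu_m\le2\tau K^2/(\tau\|g\|-K')^2\le2/3$ if $\tau$ is large enough. We fix
such a $\tau$.

Both $x_{m+1}$ and $z=x_{m+1}-\mu\tau g$ equal $y_i+O(\mu)$. Near $y_i$ we
have $\|x\|_1=\|y_i\|_1+\psi(x-y_i)$, where $\psi$ is sublinear and
$\psi(-g)=-\|g\|^2$. Hence $\|z\|_1\le\|x_{m+1}\|_1-\mu\tau\|g\|^2$, that is,
$\phi_g(z)\le\phi_g(x_{m+1})$. By minimality of $x_{m+1}$, equality holds and
$z\in Z(Ax_{m+1})$.

Next, $\alpha_{m+1}Ad_{m+1}=r_{m+1}-\bar r=O(\mu)$, so $Ad_{m+1}=O(\mu^2)$.
The two parts of Lemma~\ref{l:land} give $x_{m+1}^+=z+O(\mu^2)$, that is,
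$d_{m+1}=-\mu\tau g+O(\mu^2)$. Therefore $x_{m+2}=y_{i+1}+O(\mu)$, which
restores the invariant. By the definition of $\Delta_{m+1}$ and by
\eqref{e:path}, both $\alpha_{m+1}\Delta_{m+1}$ and $F_{m+2}-F_{m+1}$ equal
$-\mu t_i\|g\|^2+O(\mu^2)$. So $\nu_{m+1}\ge1/3$ for small $\mu$.

\textit{Round $J$.} Now $g=0$. Let $x^*$ be a minimizer. We prescribe the
single step $(\tau,1)$ and $\bar r=b-Ax^*=\mu(AA^T)^{-1}As^*$. This is
admissible, since $\|\bar r\|\le c_0\mu/2$. Then $Ax_{m+1}=Ax^*$ and
$\dist(x_m,Z(Ax^*))\le K'\mu$. By Lemma~\ref{l:land}b, $x_{m+1}$ lies in
$Z(Ax^*)$, which is the set of minimizers of $F$. By \eqref{e:gap},
\begin{equation}\label{e:last}
|\Delta_m|=F_m-F_{m+1}+\tfrac12\|Ad_m\|^2\le2(F_m-F_{m+1}),
\end{equation}
so $\nu_m\ge1/2$ unless the run has already ended at $x_m$.

There are at most $3^n$ rounds of at most $m+2$ steps. We take for $\bar\tau$
the largest $\tau$ used, and $\mu_0$ small enough for all rounds. \qed
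\end{proof}

\begin{remark}\label{r:generic}
The problem of Section~\ref{s:instance} can be chosen to satisfy
\eqref{e:generic}. Let $\Omega$ be a fixed diagonal matrix with distinct
entries in $[1/4,1]$. The point $\hat x\in\ker B^T$ is determined by
\eqref{e:X}. Choose a matrix $U$ whose rows are an orthonormal basis of
$\ker B^T$ such that $U\hat x$ is a positive multiple of $\one$, and put
$A=\Omega^{1/2}U$. Then \eqref{e:generic} holds, $\|b\|\ge1$, and neither
$AA^T$ nor $b/\|b\|$ depends on $\eps$.
\end{remark}

Fix $\theta\le1/3$. Let $I(A,b,\mu,\tau_{\max})$ be the least number of
iterations in which a run with $x_0=0$, $\tau_k\le\tau_{\max}$ and
\eqref{e:armijo} reaches a minimizer. In setting ii of Theorem~\ref{t:lower},
the data $A$ and $b$ depend neither on $\mu$ nor on $\tau_{\max}$. Together
with Theorem~\ref{t:upper} and Remarks~\ref{r:size} and~\ref{r:generic}, this
gives the following result.

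\begin{corollary}\label{c:sharp}
For $n\ge15$, with the supremum taken over all data in $n$ variables that
satisfy \eqref{e:generic},
\[
2^{\lfloor n/3\rfloor-5}\ \le\ \sup_{A,b}\ \inf_{\tau_{\max}}\
\limsup_{\mu\to0}\ I(A,b,\mu,\tau_{\max})\ \le\ (n+2)\,3^n .
\]
\end{corollary}

\subsection{One Step Beyond the Safeguard}

If the last shrinkage parameter may depend on $\mu$, the final round of the
preceding proof is enough.

\begin{theorem}\label{t:free}
Under \eqref{e:generic} there is $\rho'>0$, depending only on $AA^T$,
$b/\|b\|$ and $n$, such that the following holds for $\mu\le\|b\|/\rho'$. Some
run with $x_0=0$, all $\alpha_k=1$ and
$\tau_0,\dots,\tau_{m-1}\in[1/(2\omega_1),2/\omega_m]$ reaches a minimizer in
at most $m+1$ iterations. It satisfies \eqref{e:armijo} for $\theta\le1/3$. It
satisfies \eqref{e:semi} for $\theta\le2\omega_m/(9\omega_1)$, with $R_k=F_k$
for $k<m$ and $R_m=F_0$.
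\end{theorem}
\begin{proof}
Let $\rho'\ge\rho$, and apply Lemma~\ref{l:steer} with $\ell=1$, $\alpha_m=1$
and $\bar r=b-Ax^*$. By \eqref{e:close}, $\|x_m-\hat x\|\le K\mu$, where $K$
depends only on $AA^T$ and $n$. So $\dist(x_m,Z_0(Ax^*))$ is bounded
independently of $\tau_m$. For large $\tau_m$, Lemma~\ref{l:land}b shows that
$x_{m+1}$ is a minimizer.

For $k<m$ both acceptance conditions follow from \eqref{e:nu}. If the last
step is needed, \eqref{e:last} gives $\nu_m\ge1/2$ and $|\Delta_m|\le2F_m$.
For large $\rho'$,
\[
F_m\le\tfrac12(3c_0\mu)^2+\mu\sqrt n\,\big(\|b\|/\sqrt{\omega_m}+K\mu\big)
\le\tfrac1{10}\|b\|^2=\tfrac15F_0 .
\]
Hence $\lambda_m\ge(F_0-F_m)/(2F_m)\ge2$ and $\nu_m|1-\lambda_m|\ge1/2$. \qed
\end{proof}

\section{Discussion of the Results}

\subsubsection{Role of the Safeguard}
Let $\theta\le1/18$ and $\tau_{\max}\ge8$, and take $A$ as in
Remark~\ref{r:generic}. Since $\rho'$ does not depend on $\eps$, we can choose
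first $\mu$ and then $\eps$ so that Theorem~\ref{t:free} and all three
settings of Theorem~\ref{t:lower} apply to the same problem. On it, every
safeguarded run from zero that obeys \eqref{e:semi} needs more than
$2^{n/3-5}$ iterations. Yet a run that obeys \eqref{e:semi} and exceeds the
safeguard only in its last step is finished after at most $2n/3+1$ iterations.
Long steps $\alpha_k$ therefore cannot replace a large shrinkage parameter.

\subsubsection{Parameters Used in Practice}
The experiments in \cite{SB} use $x_0=0$, $\theta=10^{-10}$,
$\tau_{\max}=10^4$, $\mu=2^{-8}$ and a limit of $10^4$ iterations. Multiplying
$b$, $\mu$ and the iterates by a common positive factor preserves
\eqref{e:run} and all acceptance conditions, so any value of $\mu$ can be
matched. For $p=18$, Theorem~\ref{t:lower} gives a $38\times57$ matrix with
orthonormal rows and a vector $b$ on which {\tt smISGA} with these parameters,
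in exact arithmetic, returns a point with relative error at least $1/4$.

\subsubsection{Limitations}
The objective of our example is extremely flat along the polytope, far below
machine precision, and we draw no conclusion about random instances. Its
smooth part is not strongly convex, so there is no conflict with the R-linear
rate in \cite{SB}. Theorem~\ref{t:lower} does not cover non-monotone runs from
$x_0=0$, steps accepted without a sufficient decrease test, or methods with
momentum, continuation or subspace minimization. Theorem~\ref{t:upper} is
proved for \eqref{e:armijo}, not for \eqref{e:semi}.

\section{Conclusion}

With a bounded shrinkage parameter and the usual starting point, neither the
semi-monotone Goldstein condition nor the Armijo condition admits step sizes
of polynomial worst-case complexity for basis pursuit denoising. For the
Armijo condition, generic data, a large enough safeguard and small $\mu$, the
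best steps cost $2^{\Theta(n)}$ iterations in the worst case, against at most
$m+1$ without the safeguard. The base of the exponential, which lies between
$2^{1/3}$ and $3$, remains open, as does the case of non-monotone runs from
zero.

\end{document}
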